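\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Vb}{V_{\mathrm{ball}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\crad}{crad}

\title{An Isoperimetric Threshold for One-Class SVM\\ with Sharp Type II Error Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much volume a kernel One-Class SVM (OCSVM) with margin $r$ can accept.
This volume is exactly what the margin certifies about the Type II error against outliers of bounded density.
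Classical isoperimetry suggests that the largest acceptance region is a ball.
We prove this up to a factor $4$ in volume, for every decreasing radial kernel, every margin and every dimension $D$.
For the Gaussian kernel, however, the exact statement is false in every dimension $D\ge5$: a hollow shell can accept more than any ball.
In high dimension we locate the transition exactly.
There is an explicit critical margin $r_c$, with $D^{-1}\log r_c\to-0.41\ldots$, at and above which the ball is the unique maximizer.
Below $r_c$, down to any fixed exponential scale, the ball is not a maximizer, and we determine the maximal volume with exponentially small relative error.
Finally, we extend these bounds to random Fourier features, which gives a Type II error certificate for every iterate of the streaming algorithm SONAR on an arbitrary data stream.
\end{abstract}

\section{Introduction}

An outlier detector is trained on normal data only.
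Its Type I error, the chance of flagging a normal point, can be measured on that data.
Its Type II error, the chance of accepting an outlier, cannot, and has to be controlled through a property of the detector itself.
The One-Class Support Vector Machine (OCSVM) of \citet{scholkopf01} uses the \emph{margin} for this purpose, that is, the distance from the origin to the separating hyperplane in feature space.

The margin is central to the recent work of \citet{suk25}.
Their streaming algorithm SONAR is built for devices which cannot store their data, and its Type II guarantees all take the form of lower bounds on the margin.
They leave direct error bounds for future work.
A margin measures a cap in feature space, while outliers are drawn in the input space $\RR^D$, and caps of equal size can pull back to very different regions.
This leads to the question of this paper:
\begin{quote}
\emph{Among all detectors with margin $r$, which one accepts the largest volume of input space?}
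\end{quote}

A first guess is a detector whose acceptance region is a ball.
The inverse squared margin of a set is its capacity with respect to the kernel, and balls minimize the classical capacities at a given volume.
Those results are proved by symmetrizing the potential.
No such argument can work for the Gaussian kernel, because the guess turns out to be false.

The answer is instead governed by the OCSVM trained on a \emph{sphere}.
If the sphere is small, this detector accepts the whole enclosed ball.
Beyond a critical radius, of about $\sqrt{1.65\,D}$ bandwidths, it rejects the center.
We show that in high dimension the ball remains the largest acceptance region exactly until this happens.

\subsection{Contributions}

\begin{enumerate}[(a)]
\item We first show that, for any decreasing radial kernel, no detector accepts more than $4$ times the volume of the largest ball with the same margin (Theorem~\ref{thm:four}).
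\item For the Gaussian kernel in high dimension, we next compute the maximal volume. The formula is exact for $r\ge r_c$, where we also find all maximizers. Below $r_c$ it has exponentially small relative error (Theorem~\ref{thm:main}). For margins $r\ge1/2$, the range assumed by \citet{suk25}, dimension $D\ge14$ suffices (Proposition~\ref{prop:explicit}).
\item We show that hollow shells beat balls below $r_c$, so that the threshold is sharp (Theorem~\ref{thm:hollow} and Corollary~\ref{cor:threshold}). In particular, the isocapacitary inequality fails for the Gaussian kernel in every dimension $D\ge5$.
\item Finally, we transfer the volume bounds to random Fourier features, and hence to SONAR, with a number of features that is free of $D$ (Theorem~\ref{thm:rff}).
\end{enumerate}

\section{Related Works}

\paragraph*{Volume of One-Class Acceptance Regions.}
\citet{scholkopf01} motivate OCSVM by minimum volume sets, and then replace the volume by a kernel norm.
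\citet{scott06} study minimum volume sets directly, and \citet{tax01} estimate the accepted volume by sampling artificial outliers.
\citet{vert06} prove that OCSVM recovers density level sets as the bandwidth shrinks with the size of an i.i.d.\ sample.
Our bandwidth is fixed, and our bounds depend on the training data only through the margin.
The streaming guarantees of \citet{suk25} call for a bound of this form.

\paragraph*{Works on Isocapacitary Inequalities.}
Balls minimize Newtonian capacity at a given volume \citep{polya51}.
The same holds for the Riesz kernels $|x|^{-p}$ with $D-2<p<D$ \citep{watanabe83}; see \citet{tang26} for recent related weak-type estimates.
\citet{clark24} survey the subject and conjecture that balls are also extremal for all smaller $p$, and \citet{laugesen21} compares symmetric sets with their linear images.
For the Laplace kernel, the capacity is known as maximum diversity \citep{meckes15}.
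We know of no earlier sharp inequality, or counterexample, for the Gaussian kernel in dimension $D\ge2$.

Our proofs borrow several ideas.
We compare potentials in the manner of \citet{talenti76}, and we use Riesz's rearrangement inequality and the quantitative isoperimetric inequality of \citet{fmp10}.
The plan of first localizing a near-maximizer and then expanding to second order is that of \citet{bianchi91}.

\section{Setup and Background on Margins and Sphere Detectors}

\subsection{Preliminaries}

Let $K(x,y)=k(|x-y|)$ be a continuous positive definite kernel on $\RR^D$, with $k$ nonincreasing, $k(0)=1$ and $k(\infty)=0$.
Let $\cH$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$.
We write $|A|$ for Lebesgue measure, $B_R$ for the closed ball of radius $R$ about the origin, and $\sigma_R$ for the uniform probability measure on its boundary.

\begin{defn}[Largest Accepted Volume]
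A \textbf{detector with margin} $r\in(0,1)$ is a pair $(w,r)$ with $w\in\cH$ and $\|w\|=1$.
It accepts the compact set $A(w,r):=\{x\in\RR^D:w(x)\ge r\}$. We define
\[
V(r):=\sup_{\|w\|=1}|A(w,r)|,
\]
and we let $\Vb(r)$ be the supremum of the volumes of balls contained in some $A(w,r)$.
\end{defn}

The worst Type II error of $(w,r)$ over outlier distributions with density at most $L$ is $\min\{1,L|A(w,r)|\}$.
Thus $\min\{1,L\,V(r)\}$ is the best guarantee that can be deduced from the margin alone.

For a finite measure $\nu$, let $K\nu:=\int K(\cdot,y)\,d\nu(y)$, and let $\cE(\nu):=\|K\nu\|^2=\iint K\,d\nu\,d\nu$ be its energy.
The OCSVM margin of a compact set $A$ has the standard dual form
\begin{equation}\label{eq:dual}
r^*(A):=\max_{\|w\|=1}\min_{x\in A}w(x)=\min_{\nu}\sqrt{\cE(\nu)},
\end{equation}
where $\nu$ ranges over probability measures on $A$.
Indeed, $\min_Aw\le\langle w,K\nu\rangle\le\sqrt{\cE(\nu)}$, and a minimizing $\nu$ satisfies $K\nu\ge\cE(\nu)$ on $A$.

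\subsection{Background on the Gaussian OCSVM of a Sphere}

\paragraph*{Defining the Sphere Detector.}
Let $D\ge2$ and $K(x,y)=e^{-|x-y|^2/2}$; other bandwidths follow by scaling.
Let $\zeta$ be the first coordinate of a uniform unit vector in $\RR^D$, and put $Z(\beta):=\EE e^{\beta\zeta}$ and $m(\beta):=Z'(\beta)/Z(\beta)$.
The value of $K\sigma_R$ at distance $s$ from the origin, and the energy of $\sigma_R$, are
\[
U_R(s):=e^{-(R^2+s^2)/2}Z(Rs),\qquad E(R):=U_R(R)=\EE e^{-R^2(1-\zeta)}.
\]
The function $E$ decreases strictly from $1$ to $0$.
We define the radius $R(r)$ and the \emph{sphere detector} $w_R$ by
\[
E(R(r))=r^2,\qquad w_R:=K\sigma_R/\sqrt{E(R)}.
\]

\paragraph*{Defining the Critical Margin.}
By strict convexity of $\log Z$, the ratio $\beta^{-1}\log Z(\beta)$ increases strictly from $0$ to $1$.
Hence there is a unique $R_c>0$ with
\[
Z(R_c^2)=e^{R_c^2/2},\qquad\text{and we set}\qquad r_c:=\sqrt{E(R_c)}=e^{-R_c^2/4}.
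\]
The density of $\zeta$ is proportional to $(1-u^2)^{(D-3)/2}$.
So by Laplace's method, $R_c^2/D$ converges as $D\to\infty$ to the positive root $\kappa_c\approx1.65$ of $\max_u\{\kappa u+\frac12\log(1-u^2)\}=\kappa/2$.

The next result explains the role of $R_c$.
All proofs are in Appendix~\ref{app:proofs}.

\begin{prop}[Shape of the Sphere Detector]\label{prop:shape}
Let $R=R(r)$. Then $A(w_R,r)=\{x:h\le|x|\le R\}$ for some $0\le h<m(R^2)R$. Moreover, $h=0$ if and only if $r\ge r_c$.
\end{prop}

\section{A Dimension-Free Comparison with Balls}

We begin with a bound that holds for all the kernels above, including the Gaussian, Laplace and Mat\'ern kernels.

\begin{thm}[Balls Are Extremal up to a Factor $4$]\label{thm:four}
For every $D\ge1$ and $r\in(0,1)$,
\[
\Vb(r)\le V(r)\le4\,\Vb(r).
\]
\end{thm}

In terms of radius, the loss is only $4^{1/D}$.
For the Gaussian kernel with $D\ge2$, \eqref{eq:dual} gives $r^*(B_R)^2\le E(R)$, and therefore
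\begin{equation}\label{eq:crude}
V(r)\le4\,|B_{R(r)}|\qquad\text{for all }r\in(0,1).
\end{equation}

\section{Sharp Guarantees for the Gaussian Kernel}

In this section the kernel is Gaussian.
Our main result removes the factor $4$ from \eqref{eq:crude}.

\begin{thm}[Largest Acceptance Region]\label{thm:main}
For every $\Lambda>0$ there are $D_0$ and $c>0$ such that the following holds.
If $D\ge D_0$, $r\in[e^{-\Lambda D},1)$ and $R=R(r)$, then
\[
(1-e^{-cD})\,|B_R|\le V(r)\le|B_R|.
\]
A detector has $|A(w,r)|=|B_R|$ if and only if $r\ge r_c$ and $w$ is a translate of $w_R$.
\end{thm}

The proof tests \eqref{eq:dual} with the \emph{Newtonian} equilibrium measure of the acceptance region.
Its energy can be rearranged once $K$ is replaced by a larger kernel whose bi-Laplacian is radially decreasing.
For $R^2\le D/6$ this replacement costs nothing.
For larger radii, which include $R_c$, it costs an exponentially small error, and we remove that error by a second-order analysis around $w_R$.

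For large margins, the dimension can be made explicit.

\begin{prop}[Margins of at Least $1/2$]\label{prop:explicit}
If $D\ge14$ and $r\in[1/2,1)$, then $V(r)=|B_{R(r)}|$ and $R(r)^2<3/2$. The maximizers are the translates of $w_{R(r)}$.
\end{prop}

\paragraph*{Comparing with the Standard Bound.}
Plancherel's theorem gives $\int w^2\le(2\pi)^{D/2}\|w\|^2$, so Chebyshev's inequality gives $V(r)\le(2\pi)^{D/2}/r^2$.
At a fixed margin this bound grows exponentially in $D$, whereas the true value decays like $(C/D)^{D/2}$.
For $D=14$ and $r=1/2$ the bound exceeds $10^6$, while Proposition~\ref{prop:explicit} gives $V(1/2)<11$.

\subsection{Showing That Balls Stop Being Extremal}

Just past the critical radius, the sphere detector has a small hole of radius $h$.
Filling the hole costs margin of order at least $h^4$, but it adds volume of order only $h^D$.
For $D\ge5$ it is better to keep the hole and enlarge the outer radius.

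\begin{thm}[Hollow Shells Beat Balls]\label{thm:hollow}
In each of the following cases, some detector with margin $r$ accepts a spherical shell of volume strictly larger than $\Vb(r)$:
\begin{enumerate}[(i)]
\item $D\ge5$, and $r<r_c$ is sufficiently close to $r_c$;
\item $D\ge D_0(\Lambda)$ and $e^{-\Lambda D}\le r<r_c$, where $\Lambda>0$ is arbitrary.
\end{enumerate}
\end{thm}

Together, Theorems~\ref{thm:main} and~\ref{thm:hollow} give the exact threshold.

\begin{cor}[Isoperimetric Threshold]\label{cor:threshold}
For $D\ge D_0(\Lambda)$ and $r\in[e^{-\Lambda D},1)$, we have $V(r)=\Vb(r)$ if and only if $r\ge r_c$.
\end{cor}

\section{SONAR's Type II Error Guarantees}

SONAR does not work in $\cH$.
It uses the random Fourier features of \citet{rahimi07}, which we normalize to unit length:
\[
z(x):=d^{-1/2}\big(\cos(\omega_j^Tx),\sin(\omega_j^Tx)\big)_{j\le d},
\]
where the $\omega_j$ are i.i.d.\ from the spectral distribution of $K$.
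A score $\langle v,z(x)\rangle$ is almost periodic in $x$.
If it exceeds $r$ anywhere, it does so on a set of infinite volume, so no volume bound can hold.
Nevertheless, the Type II error bound survives with a small additive term.

\begin{thm}[Type II Error from the Margin]\label{thm:rff}
Fix an outlier distribution $Q$ on $\RR^D$ with density at most $L$, and let $\eps,\delta\in(0,1)$.
With probability at least $1-\delta$ over the features, simultaneously for all unit vectors $v\in\RR^{2d}$ and all $r\in(\sqrt{2\eps},1]$,
\[
Q\big(\langle v,z(X)\rangle\ge r\big)\le L\cdot V\big(\sqrt{r^2-2\eps}\,\big)+\frac{e^{-d\eps^2/4}}{\sqrt{\eps\delta}}.
\]
\end{thm}

The second term is at most $\alpha$ once $d\ge2\eps^{-2}\log(1/(\eps\delta\alpha^2))$.
This depends neither on $D$ nor on the support of $Q$.

Since the bound is uniform in $(v,r)$, it applies at once to all iterates $(w_t,\rho_t)$ of SONAR whose margin $r_t=\rho_t/\|w_t\|_2$ lies in this range.
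The training stream may be dependent, non-stationary or adversarial.
One can insert the lower bounds on $r_t$ of \citet{suk25}, or simply the observed value of $r_t$.

\section{Conclusion/Discussion}

We determined what the margin of an OCSVM certifies about its Type II error.
Balls give the answer up to a factor $4$ for all decreasing radial kernels.
For the Gaussian kernel in high dimension, they give the exact answer until the sphere detector rejects its own center.

We have not identified the maximizers below $r_c$, and the advantage of shells which our proof exhibits is exponentially small in $D$.
We have also not computed $D_0$.
Outside the ranges of Theorem~\ref{thm:main} and Proposition~\ref{prop:explicit}, our upper bound remains that of Theorem~\ref{thm:four}.
In particular, we do not know whether balls are always extremal for the Gaussian kernel when $D\in\{2,3,4\}$.

\appendix

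\section{Proofs of Theoretical Results}\label{app:proofs}

The auxiliary Lemmas~\ref{lem:sphere}--\ref{lem:stable} are proved in Appendix~\ref{app:aux}, independently of this section.
We use the following published results.

\begin{enumerate}[(F1)]
\item \emph{Riesz's inequality} \citep[Theorem 3.7]{lieb01}.
Let $u,J\ge0$ vanish at infinity, with $J$ radially nonincreasing.
Then $\iint J(x-y)u(x)u(y)\,dx\,dy$ does not decrease when $u$ is replaced by its symmetric decreasing rearrangement $u^*$.

\item \emph{Newtonian capacity} \citep{landkof72,polya51}.
Let $D\ge3$ and $\Gamma(s):=s^{2-D}/(D(D-2)|B_1|)$, viewed also as a radial function.
A compact set $A$ of positive volume has a \emph{capacity radius} $\crad(A)$ and carries an equilibrium probability measure $\omega_A$.
The potential $\Gamma*\omega_A$ has a square integrable gradient and is at most $\Gamma(\crad(A))$ everywhere.
Equality holds on $A$ outside a set of zero capacity, which is null for both Lebesgue measure and $\omega_A$.
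Finally, $|A|\le|B_{\crad(A)}|$.

\item \emph{Quantitative isoperimetry} \citep[Theorem 1.1]{fmp10}.
If $0<|\Omega|<\infty$ and $\Omega$ has finite perimeter $P(\Omega)$, then some ball $B$ of the same volume satisfies
\[
\frac{|\Omega\triangle B|}{|\Omega|}\le\frac{181D^7}{(2-2^{1-1/D})^{3/2}}\sqrt{\frac{P(\Omega)}{P(B)}-1}.
\]
We only need that the constant is $O(D^{17/2})$.

\item \emph{Bessel functions} \citep{watson44}.
Let $\nu=D/2-1$. Then $Z(\beta)$ is proportional to $\beta^{-\nu}I_\nu(\beta)$.
It solves $Z''+(D-1)Z'/\beta=Z$ and equals $\prod_i(1+\beta^2/j_i^2)$, where the $j_i$ are the positive zeros of $J_\nu$.
On spherical harmonics of degree $l$, the kernel $e^{\beta\langle\theta,\theta'\rangle}/Z(\beta)$ on $L^2(\sigma_1)$ has eigenvalue $I_{\nu+l}(\beta)/I_\nu(\beta)$.
These eigenvalues decrease in $l$, and the first three are $1$, $m(\beta)$ and $1-Dm(\beta)/\beta$.
\end{enumerate}

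\subsection{Proof of the Shape of the Sphere Detector (Proposition~\ref{prop:shape})}

Write $m=m(R^2)$ and $\ell(s):=\log(U_R(s)/E(R))$, so that $x$ is accepted exactly when $\ell(|x|)\ge0$.
By the product formula in (F4), $\ell$ is a strictly concave function of $s^2$.
We have $\ell(R)=0$ and $\ell'(s)=-s+R\,m(Rs)$.
Since $m(\cdot)$ is increasing and less than $1$, this derivative is negative for $s\ge R$, and it is at most $-s+mR$ for $s\le R$.
Integrating gives $\ell(mR)\ge(1-m)^2R^2/2>0$.
Hence $\{\ell\ge0\}=[h,R]$ with $h<mR$.
Also, $h=0$ if and only if $\ell(0)=R^2/2-\log Z(R^2)\ge0$, that is, $R\le R_c$.

We record one more consequence of concavity. If $h>0$ and $s\le h$, then
\begin{equation}\label{eq:hole}
\ell(s)\le-\frac{h^2-s^2}{m^2R^2-h^2}\,\ell(mR)\le-\tfrac12(1-m)^2(h^2-s^2).
\end{equation}
\hfill\qedsymbol

\subsection{Proof that Balls Are Extremal up to a Factor 4 (Theorem~\ref{thm:four})}

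Only the upper bound needs proof. Let $A=A(w,r)$ have volume $|B_R|>0$.
Let $\mu$ be the uniform distribution on $B_R$, and let $H(s)$ be the value of $K\mu$ at radius $s$.
Testing \eqref{eq:dual} with the uniform distribution on $A$ and applying (F1) gives $r^2\le\cE(\mu)$.
We claim that
\begin{equation}\label{eq:quarter}
H(s)\ge\cE(\mu)\qquad\text{for }s\le4^{-1/D}R.
\end{equation}
Given this, the unit vector $K\mu/\sqrt{\cE(\mu)}$ is at least $r$ on a ball of volume $|A|/4$, which proves the theorem.

Both sides of \eqref{eq:quarter} are integrals that are linear in $k$.
By the layer cake formula and scaling, we may therefore take $k=\mathbf 1_{[0,u]}$ and $R=1$.
Then $K\mu(x)=|B_1\cap(x+B_u)|/|B_1|$ is radial, and it is log-concave by the Brunn--Minkowski inequality.
So $\log H$ is finite, concave and nonincreasing on $[0,1]$.

Let $X,Y$ be independent with law $\mu$. By symmetry,
\[
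\cE(\mu)=2\,\PP\big(|X-Y|\le u,\ |Y|\le|X|\big)=2\,\EE\frac{|B_{|X|}\cap(X+B_u)|}{|B_1|}\le2H(1).
\]
The last step holds because $B_{|X|}$ lies in a ball of radius $1$ which has $X$ on its boundary.

The function $f(y):=\log H(e^{-y/D})$ is concave and nondecreasing on $[0,\infty)$, and $\cE(\mu)=\int_0^\infty e^{f(y)-y}\,dy$.
Let $a\ge0$ be a supergradient of $f$ at $y_0=\log4$.
If $a\ge1/2$, then $e^{f(y_0)}\ge4^aH(1)\ge\cE(\mu)$.
If $a<1/2$, then
\[
\cE(\mu)\le\int_0^\infty e^{f(y_0)+a(y-y_0)-y}\,dy=\frac{4^{-a}}{1-a}\,e^{f(y_0)}\le e^{f(y_0)},
\]
since $4^{-a}\le1-a$ on $[0,1/2]$ by convexity.
In both cases \eqref{eq:quarter} follows. \hfill\qedsymbol

\subsection{Proof of the Largest Acceptance Region (Theorem~\ref{thm:main})}\label{app:main}

By Lemma~\ref{lem:sphere}(d), $R^2\le\kappa D$ for some $\kappa=\kappa(\Lambda)$.
Throughout, $D$ is large, the positive constants $c,C$ depend only on $\kappa$, and $o(\cdot)$ refers to $D\to\infty$, uniformly in all other quantities.
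We use the notation $\beta,m,b,\vartheta$ of Lemma~\ref{lem:sphere}, so that $m,\vartheta\le1-c$.

By Proposition~\ref{prop:shape}, $|A(w_R,r)|\ge(1-m^D)|B_R|$, and $|A(w_R,r)|=|B_R|$ exactly when $r\ge r_c$.
Also $A(w_R,r)\subset B_R$.
It therefore suffices to prove the following claim:
\begin{equation}\label{eq:claim}
\text{if $\|w\|=1$ and $A=A(w,r)$ has $|A|\ge|B_R|$, then $w$ is a translate of $w_R$.}
\end{equation}

\paragraph*{Small Radii.}
Suppose $R^2\le D/6$.
If $\crad(A)>R$, then Lemma~\ref{lem:near}, applied at a radius $R'$ slightly above $R$, gives $r^2\le E(R')<E(R)$, which is false.
Hence $\crad(A)\le R$.
Letting $\eta\to0$ in Lemma~\ref{lem:stable} and using that $A$ is compact, we see that $A$ contains a ball of radius $R$.
We translate this ball to $B_R$.
Then $\langle w,w_R\rangle=r^{-1}\int w\,d\sigma_R\ge1$, so $w=w_R$.

From now on, $D/6\le R^2\le\kappa D$. In particular, $1/16\le b<1/2$ and $m\ge1/7$.

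\paragraph*{Localizing the Detector.}
Let $\eta=e^{-cD}$ be the relative error in Lemma~\ref{lem:near} for squared radii up to $4\kappa D$.
If $\crad(A)\ge(1+\eta)R$, then that lemma and Lemma~\ref{lem:sphere}(b) give
\[
E(R)\le(1+\eta)E((1+\eta)R)\le(1+\eta)^{1-D/8}E(R),
\]
which is false.
So Lemma~\ref{lem:stable} applies. After a translation, $|B_R\setminus A|\le\alpha|B_R|$ with $\alpha=e^{-cD}$.

By averaging, there is a radius $s$ with $1-\sqrt\alpha\le(s/R)^D\le1$ and $\sigma_s(A^c)\le\sqrt\alpha$.
Lemma~\ref{lem:sphere}(b) gives $E(s)\le(1+C\sqrt\alpha)r^2$.
By Cauchy--Schwarz and Lemma~\ref{lem:sphere}(c),
\[
\langle w,w_s\rangle=E(s)^{-1/2}\int w\,d\sigma_s\ge\frac{r(1-\sqrt\alpha)}{\sqrt{E(s)}}-\alpha^{1/4}\ge1-C\alpha^{1/4}.
\]
Since $s\in[mR,R]$, we have $w_R\ge r$ on the sphere of radius $s$, so the same bound holds for $\langle w_R,w_s\rangle$.
Thus $\|w-w_R\|\le e^{-cD}$.

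The function $x\mapsto\langle w(\cdot+x),w_R\rangle$ is smooth and vanishes at infinity.
Translate $w$ again so that this function is maximal at $x=0$.
Decomposing $w$ orthogonally, we obtain
\begin{equation}\label{eq:decomp}
w=\sqrt{1-\eps^2}\,w_R+g,\qquad\eps=\|g\|\le e^{-cD},\qquad\int g\,d\sigma_R=0,\qquad\int\nabla g\,d\sigma_R=0.
\end{equation}
The last identity is the first-order condition at $x=0$.
We suppose that $\eps>0$ and show that $|A|<|B_R|$.

\paragraph*{Radial Derivatives Are Small.}
Write $x=Re^{y/D}\theta$ with $|\theta|=1$, so that $dx=|B_R|\,e^y\,dy\,d\sigma_1(\theta)$.
For $f\in\cH$ put $\tilde f(y,\theta):=e^{by}f(x)/r$, and let $\|\cdot\|_2$ be the norm of $L^2(\sigma_1)$.
We claim that
\begin{equation}\label{eq:radial}
\|\partial_y^j\tilde f(y,\cdot)\|_2\le CD^{-1/2}\|f\|\qquad\text{for }|y|\le1,\ j\in\{1,2\}.
\end{equation}
Let $T:\cH\to L^2(\sigma_1)$ be the operator on the left.
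With $\zeta=\langle\theta,\theta'\rangle$, the integral kernel of $TT^*$ is $r^{-2}\partial_y^j\partial_{y'}^je^{\Phi}$ evaluated at $y'=y$, where
\[
\Phi:=b(y+y')-\tfrac\beta2\big(e^{2y/D}+e^{2y'/D}\big)+\beta\zeta e^{(y+y')/D}.
\]
At $y'=y\in[-1,1]$ we have $\Phi=-\beta(1-\zeta)+O(1)$.
Both first derivatives of $\Phi$ equal $(\beta/D)(\zeta-m)+O(1/D)$, by the definition of $b$.
The derivatives of orders two to four are $O(1/D)$.
So the kernel is bounded in absolute value by
\[
C\big((\zeta-m)^2+1/D\big)\,e^{\beta\zeta}/Z(\beta).
\]
The integral of this bound over $\theta'$ is $C(m'(\beta)+1/D)\le2C/D$.
Schur's test now gives \eqref{eq:radial}.

Put $G:=\tilde g(0,\cdot)$ and $M:=\sup_{|y|\le1}|\partial_y\tilde g(y,\cdot)|$.
Since $M\le|\partial_y\tilde g(0,\cdot)|+\int_{-1}^1|\partial_y^2\tilde g|\,dy$, \eqref{eq:radial} bounds $\|M\|_2$.
The function $\tilde w_R$ does not depend on $\theta$, and it has value $1$ and derivative $0$ at $y=0$. Hence
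\begin{equation}\label{eq:flat}
\|M\|_2\le C\eps/\sqrt D,\qquad\tilde w_R(y)=1+O(y^2/\sqrt D)\quad\text{for }|y|\le1.
\end{equation}

\paragraph*{A Spectral Gap on the Sphere.}
By \eqref{eq:decomp}, $G$ has mean zero.
Integration by parts on the sphere gives $\int\nabla g\,d\sigma_R=\int(\partial_sg+\frac{D-1}Rg)(R\theta)\,\theta\,d\sigma_1$, where $\partial_s$ is the radial derivative.
So the last identity in \eqref{eq:decomp} reads
\[
\int\Big(\partial_y\tilde g(0,\theta)+(1-b-1/D)\,G(\theta)\Big)\,\theta\,d\sigma_1(\theta)=0.
\]
The degree-one component of $G$ therefore has norm at most $C\|M\|_2=o(\eps)$.
By Lemma~\ref{lem:sphere}(c), the components of higher degree have total norm at most $m\eps$. Thus
\begin{equation}\label{eq:gap}
\|G\|_2^2\le(m^2+o(1))\,\eps^2.
\end{equation}

\paragraph*{Discarding Exceptional Points.}
Let $\tau:=D^{-1/4}$ and $F:=\{x:|g(x)|\ge\tau r/2\}$.
This is the union of the sets $\{\pm g/\eps\ge r'\}$, where $r':=\tau r/(2\eps)>r$.
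If $r'\ge1$, then $F$ is null.
Otherwise, Lemma~\ref{lem:sphere}(b) gives $(R(r')/R)^{\vartheta D}\le(r/r')^2$, and we apply \eqref{eq:crude}.
In both cases,
\begin{equation}\label{eq:F}
|F|\le8(2\eps/\tau)^{2/\vartheta}|B_R|=o(\eps^2)|B_R|,
\end{equation}
because $\vartheta\le1-c$ and $\eps\le e^{-cD}$.
For $y>1$ we have $w_R\le(e^{-b}+o(1))r$, by \eqref{eq:flat} and because $w_R$ decreases outside $B_R$.
Hence $A\cap\{y>1\}\subset F$.

Call a direction $\theta$ \emph{good} if $M(\theta)\le\tau/2$ and $|G(\theta)|\le\tau$, and \emph{bad} otherwise.
By \eqref{eq:flat} and Chebyshev's inequality, $\sigma_1(M>\tau/2)=o(\eps^2)$.
If $M(\theta)\le\tau/2$ and $|G(\theta)|>\tau$, then the segment $-1\le y\le0$ in direction $\theta$ lies in $F$.
With \eqref{eq:F}, this shows that $\sigma_1(\text{bad})=o(\eps^2)$.

\paragraph*{Expanding the Volume.}
For $|y|\le1$, the point $(y,\theta)$ is accepted exactly when
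\[
e^{by}\le\sqrt{1-\eps^2}\,\tilde w_R(y)+\tilde g(y,\theta).
\]
In a good direction the right side is $1+o(1)$, so $y=-1$ is accepted and $y=1$ is not.
Let $Y(\theta)$ be the largest accepted $y\in[-1,1]$.
Equality holds there, so
\[
e^{bY}-1=G-\eps^2/2+O\big(\eps^4+Y^2/\sqrt D+M|Y|\big).
\]
Since $|e^{bY}-1|\ge c|Y|$ and $M=o(1)$, it follows that $|Y|\le C(|G|+\eps^2)=o(1)$.
Put $p:=1/b$. Expanding $e^Y=(e^{bY})^p$ to second order gives
\[
e^Y\le1+pG-\frac p2\eps^2+\frac{p(p-1)}2G^2+CM|G|+o(G^2+\eps^2).
\]
We integrate this over the good directions.
By \eqref{eq:flat} and \eqref{eq:gap}, $\int M|G|\,d\sigma_1=o(\eps^2)$.
Since $G$ has mean zero, $|\int_{\text{good}}G\,d\sigma_1|\le\|G\|_2\,\sigma_1(\text{bad})^{1/2}=o(\eps^2)$.
Therefore
\[
\frac{|A|}{|B_R|}\le\int_{\text{good}}e^Y\,d\sigma_1+e\,\sigma_1(\text{bad})+\frac{|F|}{|B_R|}
\le1-\frac p2\Big(1-(p-1)m^2-o(1)\Big)\eps^2.
\]
Lemma~\ref{lem:sphere}(a) gives $p-1=1/m+o(1)$.
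The bracket is thus $1-m-o(1)>0$, so $|A|<|B_R|$.
This contradiction forces $\eps=0$ and proves \eqref{eq:claim}. \hfill\qedsymbol

\subsection{Proof for Margins of at Least 1/2 (Proposition~\ref{prop:explicit})}

By Lemma~\ref{lem:sphere}(a), $E(\sqrt{3/2})\le\exp(-3/2+9/(8D))<1/4$.
Hence $R(r)^2<3/2<R_c^2$.
In the notation of Lemma~\ref{lem:compare}, it suffices to find an admissible $\psi$ equal to $\phi$ on $[0,3]$.
That lemma can then replace Lemma~\ref{lem:near} in the argument for small radii in Appendix~\ref{app:main}.

Here $N\ge6$. Put $y:=N-3\ge3$ and $a_i:=q_{N+i}(3)$, so that
\[
a_0=y^2-y-3,\qquad a_1=y^2+y-3,\qquad a_2=y^2+3y-1.
\]
Let $t_2:=3+a_1/a_2<4$.
Define $\psi$ to be $\phi$ on $[0,3]$, the quadratic Taylor polynomial of $\phi$ at $3$ on $[3,t_2]$, and the constant $\psi(t_2)$ afterwards.
Note that $\psi'(t_2)=0$.
On $[0,4]$ we have $q_{N+3}>0$, so $\phi'''<0$ there by \eqref{eq:phi}.
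Consequently $\psi''$ is nonnegative and nonincreasing, and $\psi\ge\phi$ on $[0,t_2]$.

Next, $\psi(t_2)=e^{-3}(a_0-a_1^2/(2a_2))\ge e^{-3}/2$, because
\[
2a_0a_2-a_1^2-a_2=y^4+2y^3-10y^2-13y-2>0\qquad\text{for }y\ge3.
\]
The function $\phi$ tends to $0$, and its only interior local maximum is at $n+\sqrt n$.
Its value there is $(2+2\sqrt n)e^{-n-\sqrt n}<e^{-3}/2$, since $n\ge7$.
So $\psi\ge\phi$ on $[t_2,\infty)$ as well. \hfill\qedsymbol

\subsection{Proof that Hollow Shells Beat Balls (Theorem~\ref{thm:hollow})}

\paragraph*{Effect of Dilation.}
The energy $\cE(\nu)$ is a constant multiple of $\int|\hat\nu(\xi)|^2e^{-|\xi|^2/2}\,d\xi$.
Dilating $\nu$ by $a\ge1$ replaces the weight by $a^{-D}e^{-|\xi|^2/(2a^2)}\ge a^{-D}e^{-|\xi|^2/2}$.
By \eqref{eq:dual}, for every compact $A$,
\begin{equation}\label{eq:dilate}
r^*(aA)^2\ge a^{-D}r^*(A)^2.
\end{equation}
In particular, the nonincreasing function $R\mapsto r^*(B_R)$ is continuous.

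In this proof, let $R$ be the largest radius with $r^*(B_R)=r$, so that $\Vb(r)=|B_R|$.
Since $r<r_c=r^*(B_{R_c})$, we have $R_c<R\le R(r)$.
By Proposition~\ref{prop:shape}, there is a shell $A=\{h\le|x|\le R\}$ with $r^*(A)^2\ge E(R)$, where $u:=h/R$ lies in $(0,m)$ and $m=m(R^2)$.
Choose $a\ge1$ with $a^D=E(R)/r^2$.
By \eqref{eq:dilate}, the shell $aA$ is accepted by a detector with margin $r$.
Its volume is $a^D(1-u^D)|B_R|$, so it remains to show that
\begin{equation}\label{eq:goal}
\frac{E(R)}{r^2}-1>\frac{u^D}{1-u^D}.
\end{equation}

\paragraph*{Cost of Filling the Hole.}
Let $s:=h\sqrt{1-1/D}$ and $\Delta:=1-U_R(s)/E(R)$.
Since $R^2>R_c^2\ge D$, \eqref{eq:hole} gives
\[
\Delta\ge1-e^{-(1-m)^2u^2/2}\ge(1-m)^2u^2/4.
\]
By \eqref{eq:dual}, every positive measure $\nu$ on $B_R$ has $\cE(\nu)\ge r^2\nu(B_R)^2$, and hence $2\nu(B_R)-\cE(\nu)\le r^{-2}$.
For $\nu=\sigma_R/E(R)+\Delta\,\sigma_s/E(s)$, the left side equals $1/E(R)+\Delta^2/E(s)$. Therefore
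\begin{equation}\label{eq:cost}
\frac{E(R)}{r^2}-1\ge\frac{(1-m)^4}{16}\,u^4\,\frac{E(R)}{E(s)}.
\end{equation}

In case (i), let $r\uparrow r_c$ with $D$ fixed.
Then $R\downarrow R_c$ and $\ell(0)\to0$, so \eqref{eq:hole} at the origin gives $u\to0$.
As $E(s)\le1$, the right side of \eqref{eq:cost} is at least a positive constant times $u^4$.
This gives \eqref{eq:goal} when $D\ge5$.

In case (ii), Lemma~\ref{lem:sphere} gives $m,\vartheta\le1-c$ and $E(R)/E(s)\ge(s/R)^{\vartheta D}\ge u^{\vartheta D}/2$.
The right side of \eqref{eq:cost} is then at least $c\,u^{4+\vartheta D}$.
Since $u\le1-c$, we have $u^{(1-\vartheta)D-4}\to0$ uniformly as $D\to\infty$, and \eqref{eq:goal} follows. \hfill\qedsymbol

\subsection{Proof of the Type II Error Bound (Theorem~\ref{thm:rff})}

Let $\eta:=e^{-d\eps^2/4}/\sqrt{\eps\delta}$, and let $\mathcal B$ be the set of pairs $(x,y)$ with $\langle z(x),z(y)\rangle>K(x,y)+\eps$.
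By Hoeffding's inequality, each pair lies in $\mathcal B$ with probability at most $e^{-d\eps^2/2}$.
By Markov's inequality, $(Q\otimes Q)(\mathcal B)\le\eps\eta^2$ with probability at least $1-\delta$.
We work on this event, which does not involve $v$ or $r$.

Let $A:=\{x:\langle v,z(x)\rangle\ge r\}$ and $r':=\sqrt{r^2-2\eps}$. We may assume that $Q(A)>\eta$.
Let $\mathcal M$ be the nonempty convex set of probability measures $\nu$ on $A$ with $\nu\le Q/\eta$.
Since $\langle z(x),z(y)\rangle-K(x,y)\le1$, every $\nu\in\mathcal M$ satisfies
\[
r^2\le\Big|\int z\,d\nu\Big|^2\le\cE(\nu)+\eps+(\nu\otimes\nu)(\mathcal B)\le\cE(\nu)+2\eps.
\]
So the closure of $\{K\nu:\nu\in\mathcal M\}$ is a convex subset of $\cH$ at distance at least $r'$ from the origin.
Normalizing its point of least norm gives a unit vector $w$ with $\int w\,d\nu\ge r'$ for all $\nu\in\mathcal M$.

If $Q(A\cap\{w<r'\})\ge\eta$, then $Q$ conditioned on this set belongs to $\mathcal M$ and violates the last inequality.
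Hence $Q(A)\le Q(A(w,r'))+\eta\le L\,V(r')+\eta$. \hfill\qedsymbol

\section{Auxiliary Lemmas for Proofs}\label{app:aux}

The kernel is Gaussian throughout this section.

\begin{lem}\label{lem:sphere}
Let $D\ge2$ and $R>0$. Put $\beta:=R^2$, $m:=m(\beta)$, $b:=\beta(1-m)/D$ and $\vartheta:=2m/(1+m)$.
\begin{enumerate}[(a)]
\item We have $0\le m'(\beta)\le1/D$ and $(1-1/D)\vartheta\le2b\le\vartheta<1$. Also $\log Z(\beta)\le\beta^2/(2D)$, so $R_c^2\ge D$.
\item We have $d\log E/d\log R=-2Db$, and $E(s)\le(R/s)^{\vartheta D}E(R)$ for $0<s\le R$.
\item Every $f\in\cH$ has norm at most $\sqrt{E(R)}\,\|f\|$ in $L^2(\sigma_R)$. Its projection onto the harmonics of degree at least two has norm at most $m\sqrt{E(R)}\,\|f\|$.
\item If $\beta\le\kappa D$, then $m\le4\kappa/(1+4\kappa)$. If $\beta\ge D/6$, then $m\ge1/7$, $b\ge1/16$ and $E(R)\le(6\beta/D)^{-D/16}$.
\end{enumerate}
\end{lem}

\begin{proof}
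By (F4), $m(\beta)/\beta=\sum_i2/(j_i^2+\beta^2)$ decreases from $Z''(0)=1/D$.
The derivative $m'$ is the variance of $\zeta$ under the tilt $e^{\beta\zeta}$.
Hence $0\le m'\le m/\beta\le1/D$, and integration gives the bound on $\log Z$.
The differential equation in (F4) reads $1-m^2=m'+(D-1)m/\beta$. Therefore
\begin{equation}\label{eq:m}
(D-1)m\le\beta(1-m^2)\le Dm.
\end{equation}
Dividing by $D(1+m)$ completes (a).

For (b), differentiate $E(R)=e^{-\beta}Z(\beta)$. Then use $2b\le\vartheta$ and the fact that $\vartheta$ increases with $R$.

For (c), let $T$ be the restriction map from $\cH$ to $L^2(\sigma_R)$.
Then $TT^*$ has kernel $E(R)e^{\beta\langle\theta,\theta'\rangle}/Z(\beta)$.
Both bounds follow from (F4), since $1-Dm/\beta\le m^2$ by \eqref{eq:m}.

For (d), \eqref{eq:m} gives $m\le4\kappa(1-m)$ in the first case and $m\ge(1-m)/6$ in the second.
The remaining bounds follow from (a) and (b).
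\end{proof}

For the next two lemmas, let $D\ge5$, $n:=D/2$ and $N:=n-1$.
Put $q_M(t):=(M-t)^2-M$ and $\phi(t):=q_N(t)e^{-t}$.
Since $q_M-q_M'=q_{M+1}$,
\begin{equation}\label{eq:phi}
(-1)^i\phi^{(i)}(t)=q_{N+i}(t)e^{-t}.
\end{equation}
Let $W$ be the product of two independent variables on $[0,1]$ with densities $Na^{N-1}$ and $(N-1)a^{N-2}$.
For a function $\psi$ on $[0,\infty)$, define
\begin{equation}\label{eq:W}
k_\psi(t):=\frac{\EE\,\psi(Wt)}{N(N-1)},\qquad\text{and note that}\qquad\frac{\EE W^i}{N(N-1)}=\frac1{(N+i)(N+i-1)}\quad\text{for real }i>1-N.
\end{equation}
Call $\psi$ \emph{admissible} if $\psi\ge\phi$ and $\psi(t)=\psi_\infty+\int_t^\infty(\tau-t)j(\tau)\,d\tau$, where $\psi_\infty$ is a constant and $j$ is bounded, nonnegative, nonincreasing and exponentially decaying.

\begin{lem}\label{lem:compare}
We have $k_\phi(t)=e^{-t}$.
If $\psi$ is admissible and $A$ is compact with $|A|>0$ and $\crad(A)\ge R$, then
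\[
r^*(A)^2\le\EE\,k_\psi\big(R^2(1-\zeta)\big).
\]
In particular, $r^*(A)^2\le E(R)$ if $\psi=\phi$ on $[0,2R^2]$.
\end{lem}

\begin{proof}
The coefficient of $(-t)^i/i!$ in $\phi$ is $i(i-1)+2Ni+N(N-1)=(N+i)(N+i-1)$.
So \eqref{eq:W} gives $k_\phi(t)=e^{-t}$.
It follows that $K(x,y)\le k_\psi(|x-y|^2/2)$.

Write radial functions in terms of $t=|x|^2/2$.
By Newton's shell theorem, every radial $f\ge0$ satisfies
\[
(\Gamma*f)(t)=\frac1{D-2}\int_0^\infty f(\tau)\min\{1,\tau/t\}^{N}\,d\tau=\frac12\int_0^1a^{N-1}\int_{at}^\infty f(\tau)\,d\tau\,da.
\]
Applying this formula twice to $J(x):=j(|x|^2/2)$ gives $4\,\Gamma*\Gamma*J=k_{\psi-\psi_\infty}$.
Thus every probability measure $\nu$ satisfies
\begin{equation}\label{eq:bilap}
\iint k_\psi\big(\tfrac12|x-y|^2\big)\,d\nu\,d\nu=\frac{\psi_\infty}{N(N-1)}+4\iint J(x-y)\,(\Gamma*\nu)(x)\,(\Gamma*\nu)(y)\,dx\,dy.
\end{equation}

Let $u:=\Gamma*\omega_A$ and $\lambda>0$.
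If $F\subset\{u>\lambda\}$ is compact with positive volume, then (F2) gives
\[
\lambda<\int u\,d\omega_F=\int\Gamma*\omega_F\,d\omega_A\le\Gamma(\crad(F)).
\]
Since $|F|\le|B_{\crad(F)}|$, we conclude that
\begin{equation}\label{eq:levels}
|\{u>\lambda\}|\le|\{\Gamma>\lambda\}|.
\end{equation}
Also $u\le\Gamma(R)$. Hence $u^*\le\min\{\Gamma,\Gamma(R)\}=\Gamma*\sigma_R$.
By (F1), the value of \eqref{eq:bilap} at $\nu=\omega_A$ is at most its value at $\nu=\sigma_R$, which is $\EE\,k_\psi(R^2(1-\zeta))$.
Finally, $r^*(A)^2\le\cE(\omega_A)$ by \eqref{eq:dual}.
\end{proof}

\begin{lem}\label{lem:near}
For every $\kappa>0$ there is $c>0$ such that the following holds for all large $D$.
If $R^2\le\kappa D$ and $A$ is compact with $|A|>0$ and $\crad(A)\ge R$, then $r^*(A)^2\le(1+e^{-cD})E(R)$.
If also $R^2\le D/5$, then $r^*(A)^2\le E(R)$.
\end{lem}

\begin{proof}
Fix a smooth $S:\RR\to[0,1]$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
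\[
t_1:=n-n^{2/3},\qquad\psi(t):=\phi(t)+(N+3)S(t-t_1)e^{-t}.
\]
By \eqref{eq:phi},
\[
-e^t\psi'''(t)=(N+3-t)^2+(N+3)\big[\big((1-\partial)^3S\big)(t-t_1)-1\big].
\]
For $t\ge t_1+1$ the bracket vanishes.
For $t\le t_1+1$ the first term is at least $n^{4/3}$, and the second is $O(n)$.
So $\psi'''\le0$ for large $D$.
As $\psi$, $\psi'$ and $\psi''$ decay exponentially, $\psi$ is admissible with $j=\psi''$.
If $2R^2\le t_1$, which covers $R^2\le D/5$, Lemma~\ref{lem:compare} finishes the proof.

Suppose now that $2R^2>t_1$.
The difference $k_\psi(t)-e^{-t}$ vanishes for $t\le t_1$.
For $t>t_1$, we use the inequality $e^{-\tau}\le e^{-t_1}(t_1/\tau)^{t_1}$ at $\tau=Wt$, and then \eqref{eq:W} with $i=-t_1$. This gives
\[
k_\psi(t)-e^{-t}\le D\,e^{-t_1}(t_1/t)^{t_1}.
\]
The variable $R^2(1-\zeta)$ has a density $f(t)$ proportional to $(t(2R^2-t))^{n-3/2}$ on $[0,2R^2]$.
For $t\ge t_1$ we have $f(t)\le(t/t_1)^nf(t_1)$. Therefore
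\[
\EE\,k_\psi\big(R^2(1-\zeta)\big)-E(R)\le2DR^2\,(2R^2/t_1)^{n^{2/3}}e^{-t_1}f(t_1)=e^{o(D)}e^{-t_1}f(t_1).
\]
On the other hand, the logarithmic derivative of $e^{-t}f(t)$ is at most $-1+n/t-(n-3/2)/(2R^2)$.
For a small $c_1=c_1(\kappa)>0$, this is at most $-c_1$ on $[(1-c_1)n,t_1]$.
Integrating over the first unit of this interval gives $E(R)=\int e^{-t}f(t)\,dt\ge e^{c_1^2n/2}e^{-t_1}f(t_1)$ for large $D$.
Lemma~\ref{lem:compare} now gives the result.
\end{proof}

\begin{lem}\label{lem:stable}
Let $D\ge5$ and $\eta>0$. Let $A$ be compact with $|A|\ge|B_R|$ and $\crad(A)\le(1+\eta)R$.
Then some ball $B$ of radius $R$ satisfies $|B\setminus A|\le CD^9\eta^{1/4}|B|$, where $C$ is an absolute constant.
\end{lem}

\begin{proof}
Scale so that $R=1$, and put $\delta:=\sqrt\eta$ and $\varrho:=\crad(A)$.
We may assume that $D\delta\le1$, since the claim is trivial otherwise.
Let $v:=(\Gamma*\omega_A)/\Gamma(\varrho)\le1$ and $\Omega_\lambda:=\{v>\lambda\}$.
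For $\lambda<1$, the set $\Omega_\lambda$ contains $A$ up to a null set.
By \eqref{eq:levels},
\[
|\Omega_{1-\delta}|-|B_1|\le\big(\varrho^D(1-\delta)^{-D/(D-2)}-1\big)|B_1|\le\frac{D\delta}{D-2}\,(1+O(D\delta))\,|B_1|.
\]
The same bound holds for $|\Omega_{1-\delta}\setminus A|$.
Testing the equation $-\Delta v=\omega_A/\Gamma(\varrho)$ against $(v-1+\delta)_+$ gives
\[
\int_{\Omega_{1-\delta}}|\nabla v|^2=\frac\delta{\Gamma(\varrho)}\le D(D-2)\,\delta\,(1+O(D\delta))\,|B_1|.
\]
Since $\nabla v=0$ almost everywhere on $A$, the coarea formula and Cauchy--Schwarz yield
\[
\frac1\delta\int_{1-\delta}^1P(\Omega_\lambda)\,d\lambda=\frac1\delta\int_{\Omega_{1-\delta}\setminus A}|\nabla v|\le(1+O(D\delta))\,D|B_1|.
\]
So some $\lambda\in(1-\delta,1)$ has $P(\Omega_\lambda)\le(1+O(D\delta))P(B_1)$, while $|B_1|\le|\Omega_\lambda|\le(1+O(\delta))|B_1|$.
By (F3), there is a ball $B'$ of radius at least $1$ with $|B'\setminus\Omega_\lambda|=O(D^9\sqrt\delta)|B_1|$.
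As $|\Omega_\lambda\setminus A|=O(\delta)|B_1|$, any unit ball inside $B'$ satisfies the claim.
\end{proof}

\end{document}
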